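# Estimating maximal leakage from multiple populations

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many runs of a system must we watch to learn how much its output reveals about its secret input? We study this question for maximal leakage, with $m$ secrets, $k$ outputs, smallest secret probability $\alpha$ and accuracy $\delta$. Issa, Wagner and Kamath bounded the sample complexity between $k\log^2(1/\delta)/(\alpha\log k)$ and $k\log m/(\alpha\delta^2)$, up to constants. We prove that it is $\Theta(k\log m/(\alpha\delta^2))$ whenever $m\ge(\log k)^{2+\gamma}$, for any fixed $\gamma>0$ and all $\delta$ below a constant. The exponent 2 is sharp: we construct an estimator whose sample size is sublinear in $k$ whenever $m\le(\log k)^{2-\gamma}$. It treats each secret as a population and adapts the Poisson weighting used to estimate the unseen from multiple populations. Below the threshold, our bounds match up to an arbitrarily small power of $m$. The same results hold for conditional min-entropy.

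## 1. Introduction

Consider an auditor who wants to know whether the timing trace of a program betrays a secret. The program is too complicated to analyze, so she runs it many times and records pairs (secret, trace). A standard way to summarize the risk is *maximal leakage*. It is the logarithm of the largest factor by which the trace can improve an adversary's chance of guessing any function of the secret. If $D_j$ is the distribution of the trace under secret $j$, it equals $\log\sum_y\max_jD_j(y)$. There are usually very many possible traces, and most of them never appear in the auditor's records. How many runs does she need?

For many properties of distributions on $k$ elements, the unseen part can be estimated well enough that about $k/\log k$ samples suffice. This is true of leakage with two secrets, where the problem is to estimate a total variation distance. With $m$ secrets, Issa, Wagner and Kamath (2020) showed that about $k\log m$ samples per secret suffice and about $k/\log k$ are necessary. Their bounds leave open whether a sublinear estimator exists, and whether the cost per secret must grow with $m$ at all.

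We view the secrets as $m$ populations over a common domain. Raghunathan, Valiant and Zou (2017) showed that the number of new elements in future samples from $m$ populations can be predicted with an accuracy that does not depend on $m$. Their idea is to expand a product over the populations as an alternating sum, and to damp each term by a Poisson tail probability that depends only on its total order. A maximum can also be written with such products, since $\max_jD_j(y)\le b$ exactly when every population is below $b$. We determine how far this approach goes, and show that no other estimator goes much further.

**Our contributions.** Let $S$ be the number of runs needed for accuracy $\delta$ when every possible secret has probability at least $\alpha$. For every $\eta\in(0,1/4]$ and $\delta\le10^{-5}\eta^2$, we prove

$$
\eta^4\,\frac{k}{\alpha\delta^2}\min\Big\{\log m,\ \frac{m^{1/2-\eta}}{\log k}\Big\}\ \lesssim\ S\ \lesssim\ \frac{k}{\alpha\delta^2}\min\Big\{\log m,\ \frac{m^{1/2}\log^{5/2}m}{\log k}\Big\}.
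$$

This determines $S$ up to constants, in all four parameters, once $m\ge(\log k)^{2+\gamma}$. For $m=k$, it raises the known lower bound by a factor $\log^2k$ and replaces $\log^2(1/\delta)$ by $1/\delta^2$. It also places the boundary of sublinear estimation at $m=(\log k)^{2+o(1)}$. Below that boundary a small gap remains, which we quantify in Remark 5.3.

## 2. Related works

The quantity $\log\sum_y\max_jD_j(y)$ is Sibson's information of order infinity. It arose in quantitative information flow as the worst case of min-entropy leakage (Smith, 2009; Braun et al., 2009). Issa, Wagner and Kamath (2020) gave it the operational meaning above and posed the estimation problem that we study. They proved $S\lesssim k\log m/(\alpha\delta^2)$. For large $k$ and $\delta>1/k$, they also proved $S\gtrsim k\log^2(1/\delta)/(\alpha\log k)$. To our knowledge these are the best previous bounds for general $m$. Practical black-box estimators include that of Cherubin et al. (2019).

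Two extreme cases are understood. The case $m=2$ is distance estimation (Valiant and Valiant, 2011; Jiao et al., 2018; Canonne et al., 2022). With a single output, conditional min-entropy becomes ordinary min-entropy. Its sample complexity was recently settled by Adibi and Krysta (2026) and Wang (2026), whose lower bounds hide one heavy symbol among many. We use that argument when $m>k^4$. It fails when $k$ is much larger than $m$, because evidence then accumulates across the outputs.

Poisson tail weights are due to Orlitsky et al. (2016), and their use on the total order across populations is due to Raghunathan et al. (2017). The fact that about $\sqrt m$ levels of inclusion–exclusion suffice goes back to Linial and Nisan (1990) and Kahn et al. (1996).

Our lower bound uses priors with matching moments, following Cai and Low (2011) and Wu and Yang (2016). We nest two such pairs of priors. This is analogous to the composition of dual polynomials in query complexity, particularly the $k$-distinctness bound of Bun et al. (2018). A related obstruction, with fixed binary noise, appears in noisy population recovery (Polyanskiy et al., 2017; De et al., 2020).

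## 3. Definitions and examples

Logarithms are natural, and $\lesssim,\gtrsim,\asymp$ hide absolute constants. Let $m,k\ge2$, and let $(X,Y)$ take values in $[m]\times[k]$. For $j$ in the support of $X$, *population* $j$ is the law $D_j$ of $Y$ given $X=j$. For other $j$ we set $D_j=0$.

**Definition 3.1 (Leakage).** The maximal leakage and the conditional min-entropy are
$$
\mathcal L=\log\sum_y\max_jD_j(y),\qquad H_\infty(X\mid Y)=-\log\sum_y\max_j\mathbb P(X=j,Y=y).
$$

An arbitrarily rare secret can change $\mathcal L$ by a constant, so some lower bound on the secret probabilities is needed.

**Definition 3.2 (Sample complexity).** Let $0<\alpha\le1/m$ and $0<\delta\le1$. Then $S=S(m,k,\alpha,\delta)$ is the least number of independent copies of $(X,Y)$ from which some estimator is within $\delta$ of $\mathcal L$ with probability at least $0.9$. The guarantee must hold for every joint law in which each $\mathbb P(X=j)$ is zero or at least $\alpha$.

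**Example 3.3.** For two populations, $e^{\mathcal L}=1+\frac12\|D_1-D_2\|_1$. If every $D_j$ is uniform on a set of size $s$, then $se^{\mathcal L}$ is the size of the union of these sets. In that case, estimating leakage amounts to counting unseen elements.

**Example 3.4.** Suppose that all $D_j(y)$ are at most about $1/k$, except that each $y$ has one population giving it mass $(1+\delta)/k$. The leakage is then about $\delta$. Each exception is hidden among the sampling fluctuations of $m-1$ other populations, which is why $m$ matters.

## 4. A weighted inclusion–exclusion estimator

**Poisson samples.** By a standard reduction (Appendix A), we may assume that we observe independent counts $N_{jy},N'_{jy}\sim\mathrm{Poi}(\lambda_{jy})$ with $\lambda_{jy}=nD_j(y)$. The target is
$$
V=\sum_y\max_j\lambda_{jy}=ne^{\mathcal L}\ge n.
$$
We treat each $y$ separately and drop it from the notation. Put $u_j=\sqrt{\lambda_j}$ and $u=\max_ju_j$. Since $u^2=\int_0^\infty(1-\mathbf 1\{u\le b\})\,2b\,db$, it is enough to estimate the indicators $\mathbf 1\{u\le b\}$.

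**Weighted alternating sum.** Let $r=2\log(2m)$, $L\sim\mathrm{Poi}(r)$ and $Q=\lceil6\sqrt{rm}\rceil$. For $h\in[0,1]^m$, define
$$
A(h)=\sum_{I\subseteq[m],\ |I|\le Q}(-1)^{|I|}\,\mathbb P(L\ge|I|)\prod_{j\in I}h_j .
$$
Without the weights and the cutoff, this would be $\prod_j(1-h_j)$.

**Lemma 4.1 (Weights).** The absolute values of the coefficients of $A$ sum to at most $e^Q$, and
$$
\Big|A(h)-\prod_j(1-h_j)\Big|\le\frac1m\Big(1-\prod_j(1-h_j)\Big).
$$

**Soft thresholds.** A sharp threshold has no unbiased estimator, but a sufficiently smooth one does.

**Lemma 4.2 (Unbiased factors).** Let $g$ be an even entire function of exponential type at most $t$, with $g(\mathbb R)\subseteq[-1,1]$. There is a function $\hat g$ on the nonnegative integers such that $|\hat g|\le\exp(21t^2+7t)$ and $\mathbb E\hat g(N)=g(\sqrt\lambda)$ whenever $N\sim\mathrm{Poi}(\lambda)$.

Set
$$
p=2\lceil\log_2m\rceil+3,\qquad\omega^2=\frac{\log k}{1000\,Q},\qquad\sigma=\frac{2p}{\omega}.
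$$
Thus $\sigma^2\asymp\sqrt m\,\log^{5/2}m/\log k$. Let $\xi$ have density proportional to $(\sin x/x)^{2p}$, and put
$$
h_{a,\vartheta}(v)=\mathbb P(|v+\vartheta\xi|>a).
$$
This function is even in $v$ and extends to an entire function of type at most $2p/\vartheta$. We approximate $\mathbf 1\{u\le b\}$ by
$$
F_b=A\big(h_{b,\sigma}(u_1),\dots,h_{b,\sigma}(u_m)\big)\prod_{j=1}^m\big(1-h_{b+4m\sigma,\,m\sigma}(u_j)\big).
$$
The first factor has fine resolution, and each of its terms involves at most $Q$ populations. The second factor is coarse. It removes the residual error $1/m$ when $b$ is far below $u$.

Expanding $A$ writes $F_b$ as a linear combination of products $\prod_jg_j(u_j)$. Replacing each $g_j(u_j)$ by $\hat g_j(N_j)$ gives an unbiased estimator $\hat F_b$ of $F_b$.

> **Estimating $V$.** For each $y$:
>
> 1. Compute $\hat u=\max_j\sqrt{N'_j}$.
> 2. If $\omega^2<p$, set $\hat M=\hat u^2$.
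> 3. Otherwise, set $b_-=(\hat u-2\omega)_+$, $b_+=\hat u+2\omega$ and $\hat M=b_+^2-\int_{b_-}^{b_+}\hat F_b\,2b\,db$.
>
> Return the sum $\hat V$ of these values over $y$.

**Performance guarantee.** Write $\psi=\min\{\log m,\ \sqrt m\,\log^{5/2}m/\log k\}$.

**Proposition 4.3.** For every array of nonnegative intensities $\lambda_{jy}$,
$$
\mathbb E|\hat V-V|\lesssim\sqrt{\psi kV}+\psi k. \tag{1}
$$
Consequently $S\lesssim k\psi/(\alpha\delta^2)$.

**Remark 4.4 (the role of $\sqrt m$).** Resolving one population to precision $\sigma$ multiplies the bound on the estimator by $e^{O(\omega^2)}$. We can afford a small power of $k$ in total. The plain product pays this price $m$ times, while the weighted sum pays it only about $\sqrt m$ times. This extends the sublinear range from about $\log k$ populations to about $\log^2k$.

*Outline of the proof of Prop. 4.3* (details are in Appendix A). Step 2 of the algorithm is handled by a Poisson tail bound. For step 3, we bound the bias and variance for one element and then sum over the elements.

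**Lemma 4.5 (Bias).** If $\omega^2\ge p$, then $|\mathbb E\hat M-u^2|\lesssim\sigma u+\sigma^2$.

**Lemma 4.6 (Variance).** If $\omega^2\ge p$, then $\mathrm{Var}(\hat M)\lesssim k^{1/4}\omega^2(u^2+\omega^2)$.

## 5. A lower bound for many populations

We now show that no estimator can keep a sublinear sample size much beyond $\log^2k$ populations.

**Proposition 5.1.** For all $m,k\ge2$, $\alpha\le1/m$, $\eta\in(0,1/4]$ and $\delta\le10^{-5}\eta^2$,
$$
S\gtrsim\eta^4\,\frac{k}{\alpha\delta^2}\min\Big\{\log m,\ \frac{m^{1/2-\eta}}{\log k}\Big\}.
$$

**Corollary 5.2.** Fix $\gamma>0$. There is $\delta_\gamma>0$ such that the following hold for $\delta\le\delta_\gamma$.

1. If $m\ge(\log k)^{2+\gamma}$, then $S=\Theta(k\log m/(\alpha\delta^2))$, with constants depending only on $\gamma$.
2. If $m\le(\log k)^{2-\gamma}$, then $S=o(k/(\alpha\delta^2))$ as $k\to\infty$.

*Proof.* For part 1, take $\eta=\gamma/(8+4\gamma)$. Then $m^{1/2-2\eta}=m^{1/(2+\gamma)}\ge\log k$. Hence $m^{1/2-\eta}/\log k\ge m^\eta\ge\eta\log m$, and the two propositions match. Part 2 follows from Prop. 4.3. ∎

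**Remark 5.3 (the remaining gap).** The ratio of our upper and lower bounds is always $O(\eta^{-4}m^\eta\log^{5/2}m)$. It is therefore constant for bounded $m$. For $m\ge e^4$ and $\delta\le10^{-5}/\log^2m$, the choice $\eta=1/\log m$ makes it $O(\log^{13/2}m)$. In the range not covered by Corollary 5.2(1), this is at most a power of $\log\log k$.

**Remark 5.4 (conditional min-entropy).** Both sample complexity bounds hold for estimating $H_\infty(X\mid Y)$ over *all* joint laws, with $1/\alpha$ replaced by $m$.

For the upper bound, split a Poisson sample of mean size $2s$ at random, so that $\lambda_{jy}=s\,\mathbb P(X=j,Y=y)$. Then $V=se^{-H_\infty(X\mid Y)}\ge s/m$, and (1) applies.

For the lower bound, use the instances of Appendix B with $\alpha=1/m$. (For bounded $m$, give all but one secret the reference distribution.) There $X$ is uniform, so $H_\infty(X\mid Y)=\log m-\mathcal L$.

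In particular, the sample complexity is $\Theta(mk\log m/\delta^2)$ under the conditions of Corollary 5.2(1).

*Outline of the proof of Prop. 5.1* (details are in Appendix B). We first build two laws $\mu_0,\mu_1$ for a single intensity that give nearly identical counts. The law $\mu_0$ almost never exceeds a level $\lambda_*$. The law $\mu_1$ exceeds it by $\Delta$ with probability at least $m^{-2\eta}/2$.

For each element, we then draw a hidden $z\in[0,1]$ and draw its $m$ intensities from $(1-z)\mu_0+z\mu_1$. The maximum intensity jumps by $\Delta$ already at $z\approx m^{2\eta-1}$. Two laws of $z$ can disagree about this jump while sharing about $m^{1/2-\eta}$ moments.

Both steps use the following lemma.

**Lemma 5.5 (Extrapolation).** Let $I$ be a compact interval, let $x_*$ be a point at distance $s>0$ from $I$, and let $d\ge1$. There are probability measures $\nu$ on $I$ and $\nu'$ on $I\cup\{x_*\}$ with equal moments up to order $d$ and
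$$
\nu'(\{x_*\})\ge\cosh^{-2}\big(d\sqrt{s/|I|}\big).
$$

In the next two lemmas, $m$ exceeds an absolute constant and $1/\log m\le\eta\le1/4$. We take
$$
K=\frac{25}{\eta^2},\qquad0<\epsilon\le\frac1{44K},\qquad z_*=6m^{2\eta-1},\qquad q=\Big\lfloor\frac12\sqrt{\frac{1-z_*}{z_*}}\Big\rfloor\asymp m^{1/2-\eta},
$$
$$
d_0=\lceil4\log m\rceil,\qquad d=\max\Big\{d_0,\Big\lceil\frac{2\log(100k)}q\Big\rceil\Big\}.
$$
We define $\lambda_*$ and $\Delta$ by
$$
(K\epsilon)^2\lambda_*=\begin{cases}d/30&\text{if }d=d_0,\\ 1/(1920\,d)&\text{if }d>d_0,\end{cases}\qquad\Delta=\epsilon\lambda_* . \tag{2}
$$
In both cases $d\lambda_*\ge1$, and
$$
\lambda_*\gtrsim\frac{\eta^4}{\epsilon^2}\min\Big\{\log m,\ \frac{m^{1/2-\eta}}{\log k}\Big\}. \tag{3}
$$

**Lemma 5.6 (One population).** There are probability measures $\mu_0,\mu_1$ on $[0,\infty)$, supported within $6Kd^2\Delta$ of $\lambda_*$ and with a common mean $\bar\lambda\in[\lambda_*/2,3\lambda_*/2]$, such that:

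1. the mixtures $P_i=\int\mathrm{Poi}(x)\,d\mu_i(x)$ satisfy $\|P_1-P_0\|_1\le2e^{-d}$;
2. $\mu_1(\{\lambda_*+\Delta\})\ge m^{-2\eta}/2$;
3. $\int(x-\lambda_*)_+\,d\mu_0\le\Delta/m^2$ and $\int(x-\lambda_*-\Delta)_+\,d\mu_1\le\Delta/m^2$.

**Lemma 5.7 (Many populations).** There are two laws $\Pi_0,\Pi_1$ for $(\lambda_1,\dots,\lambda_m)\in[0,\infty)^m$ with the following properties.

1. Each coordinate has mean $\bar\lambda$ and lies within $6Kd^2\Delta$ of $\lambda_*$.
2. The two resulting laws of the Poisson count vector are within $1/(100k)$ in $\ell_1$.
3. The excess $W=(\max_j\lambda_j-\lambda_*)_+$ satisfies $\mathbb E_{\Pi_0}W\le0.3\Delta$ and $\mathbb E_{\Pi_1}W\ge0.95\Delta$.

## 6. Discussion

The number of unseen elements and the maximal leakage are both functions of the multi-population histogram, but they depend on $m$ very differently. For an unseen count, an element that is rare in the pooled future sample is rare in the data. For leakage, one slightly heavy population must be found among many that are almost as heavy. Weighting by total order reduces the cost of this search to about $\sqrt m$, and Prop. 5.1 shows that this cost is essentially unavoidable. Once it exceeds $\log k$ by a power of $m$, the empirical maximum is optimal up to constants. This covers every system whose secret and output have comparable bit lengths.

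We have not found the exact order of $S$ for unbounded $m\le(\log k)^{2+o(1)}$. We have also not tuned the constants, so the estimator of Section 4 should be read as an asymptotic construction.

## A. Proof of Prop. 4.3

We use three standard facts.

**Fact 1** (Szegő, 1975). The Laguerre polynomial $\mathrm{Lag}_n(r)=\sum_l\binom nl(-r)^l/l!$ satisfies $|\mathrm{Lag}_n(r)|\le e^{r/2}$ for $r\ge0$.

**Fact 2** (Boas, 1954). An entire function of exponential type at most $t$ that is bounded by 1 on $\mathbb R$ is bounded by $e^{t|\mathrm{Im}\,z|}$ on $\mathbb C$.

**Fact 3.** The variable $Z=|\hat u-u|$ satisfies $\mathbb P(Z\ge t)\le2me^{-t^2}$. This follows from the Poisson Chernoff bound, the inequality $x\log(x/\lambda)-x+\lambda\ge(\sqrt x-\sqrt\lambda)^2$, and a union bound.

*Proof of Lemma 4.1.* We have $\mathbb P(L\ge i)\le r^i/i!$. So the coefficients of order $i$ have total absolute value at most $(rm)^i/i!^2$. Summing over $i$ gives at most $e^{2\sqrt{rm}}\le e^Q$.

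By multilinearity, $A(h)=\mathbb EA(B)$ for independent $B_j\sim\mathrm{Bernoulli}(h_j)$. Since $A(0)=1$, it suffices to show $|A(B)|\le1/m$ when $B$ has $w\ge1$ ones. Without the cutoff, the sum is
$$
\mathbb E\sum_{i\le L}(-1)^i\binom wi=\mathbb E\Big[(-1)^L\binom{w-1}L\Big]=e^{-r}\,\mathrm{Lag}_{w-1}(r).
$$
By Fact 1 this is at most $e^{-r/2}=1/(2m)$ in absolute value, whatever $w$ is. The terms removed by the cutoff total at most
$$
\sum_{i>Q}(e^2rm/i^2)^i\le\sum_{i>Q}4^{-i}\le\frac1{2m}.\qquad∎
$$

*Proof of Lemma 4.2.* Since $g$ is even, $\phi(\lambda)=g(\sqrt\lambda)$ is entire of order at most $1/2$. Put
$$
\hat g(N)=\sum_i\binom Ni\phi^{(i)}(0).
$$
It is unbiased because $\mathbb E\binom Ni=\lambda^i/i!$. Also $|\hat g(0)|\le1$.

For $N\ge1$, write $(1+z)^Ne^{-Nz}=\sum_ic_iz^i$. Substituting the derivative operator for $z$ gives
$$
\hat g(N)=\sum_ic_i\,\phi^{(i)}(N).
$$
All rearrangements here converge absolutely, since $\phi^{(i)}(0)$ grows at most geometrically in $i$.

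For complex $z$ we have $|1+z|^2\le e^{2\mathrm{Re}\,z+|z|^2}$, so $|(1+z)^Ne^{-Nz}|\le e^{N|z|^2/2}$. Cauchy's estimate at radius $\sqrt{i/N}$ gives $|c_i|\le(eN/i)^{i/2}$.

The principal square root satisfies $|\sqrt{N+w}-\sqrt N|\le|w|/\sqrt N$. By Fact 2, $|\phi(N+w)|\le e^{t|w|/\sqrt N}$. Cauchy's estimate at radius $i\sqrt N/t$ gives $|\phi^{(i)}(N)|\le(et/\sqrt N)^i$.

Put $a=e^{3/2}t$. By Cauchy–Schwarz, $\sum_{i\ge0}a^i/\sqrt{i!}\le\sqrt2e^{a^2}$. Therefore
$$
|\hat g(N)|\le1+\sum_{i\ge1}\frac{a^i}{\sqrt{i!}}\le1+\sqrt2\,ae^{a^2}\le e^{a^2+\sqrt2a}\le e^{21t^2+7t}.\qquad∎
$$

*Proof of Lemma 4.5.* The normalizing integral of the density of $\xi$ is at least $2(\sin1)^{2p}$. Hence, for $s\ge4$,
$$
\mathbb P(|\xi|\ge s)\le s^{1-2p}(\sin1)^{-2p}\le s^{-p}\le m^{-4}s^{-3}. \tag{4}
$$
By Lemma 4.1, $|A|\le1$, and so $|F_b|\le1$. Put $s=|b-u|/\sigma$ and suppose $s\ge4$.

If $b>u$, then (4) gives $h_{b,\sigma}(u_j)\le m^{-4}s^{-3}$ for every $j$. So $|A-1|\le2s^{-3}$. Each coarse threshold is at most $m^{-4}(4+s/m)^{-3}\le s^{-3}/m$. Thus $|F_b-1|\le3s^{-3}$.

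If $b<u$, a maximizing population has $1-h_{b,\sigma}(u)\le s^{-3}$. So $|A|\le s^{-3}+1/m$. If moreover $s\ge8m$, the coarse factor of that population is at most $\mathbb P(|\xi|\ge s/(2m))\le8s^{-3}$. Thus $|F_b|\le8s^{-3}+m^{-1}\mathbf 1\{s\le8m\}$.

For $s<4$ we bound the error by 2. Integrating, with $b=u+s\sigma$ above $u$ and $b\le u$ below it, we obtain
$$
\int_0^\infty\big|F_b-\mathbf 1\{u\le b\}\big|\,2b\,db\lesssim\sigma u+\sigma^2. \tag{5}
$$

Let $\bar u$ be the point of $[b_-,b_+]$ nearest to $u$. Then
$$
b_+^2-\int_{b_-}^{b_+}\mathbf 1\{u\le b\}\,2b\,db=\bar u^2.
$$
Since $\hat F_b$ is unbiased and independent of $N'$, (5) gives $|\mathbb E[\hat M\mid N']-\bar u^2|\lesssim\sigma u+\sigma^2$.

Finally, $|\bar u-u|=(Z-2\omega)_+$. We have $m\le e^{\omega^2}$ and $1/\omega\le\min\{1,\sigma\}$. By Fact 3, the first two moments of $|\bar u-u|$ are therefore
$$
\lesssim me^{-4\omega^2}\le\omega^{-2}\le\min\{\sigma,\sigma^2\}.
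$$
So $\mathbb E|\bar u^2-u^2|\lesssim\sigma u+\sigma^2$. ∎

*Proof of Lemma 4.6.* In each product in the expansion of $F_b$, at most $Q$ factors have type up to $2\omega$. The others have type at most $\omega/m$. As $\omega\ge1$, Lemmas 4.1 and 4.2 give
$$
|\hat F_b|\le\exp(Q+98Q\omega^2+18\omega^2)\le e^{125Q\omega^2}=k^{1/8}.
$$
Hence $|\hat M-u^2|\lesssim k^{1/8}(\omega+Z)(u+\omega+Z)$. Fact 3 gives $\mathbb EZ^4\lesssim\log^2m\lesssim\omega^4$. Squaring and taking expectations proves the lemma. ∎

*Proof of Prop. 4.3.* Write $u_y$ for the value of $u$ at element $y$. By Cauchy–Schwarz, $\sum_yu_y\le\sqrt{kV}$.

If $\omega^2<p$, then $\sigma^2>4p$, so $\psi\asymp\log m$. By Fact 3,
$$
\mathbb E|\hat u^2-u^2|\le\mathbb E[Z(2u+Z)]\lesssim u\sqrt{\log m}+\log m.
$$
Summing over $y$ gives (1).

If $\omega^2\ge p$, then $\sigma^2\le4p$, so $\psi\asymp\sigma^2$. By Lemma 4.5, the bias of $\hat V$ is $\lesssim\sigma\sqrt{kV}+\sigma^2k$. The elements are independent, $\omega^2\le\log k$, and $\sigma^2\gtrsim1/\log k$. Lemma 4.6 therefore gives
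$$
\mathrm{Var}(\hat V)\lesssim k^{1/4}V\log k+k^{5/4}\log^2k\lesssim\sigma^2kV+\sigma^4k^2 .
$$
This proves (1).

For the sample complexity, take $n=Ck\psi/\delta^2$ with $C$ a large constant, and draw $\lceil16n/\alpha\rceil$ pairs. For each observed secret, keep the first $\mathrm{Poi}(2n)$ of its outputs, using an independent Poisson variable. Split these outputs at random between $N$ and $N'$.

By Chernoff bounds, except with probability $2me^{-n/2}$, every secret in the support occurs more than $4n$ times and needs at most $4n$ outputs. Since $k\psi\gtrsim\log m$, this failure probability is below $0.05$. Outside the failure event, the counts agree with the Poisson model.

In that model $V\ge n$. So (1) and Markov's inequality give $|\hat V-V|\le\delta V/2$ with probability at least $0.95$. On this event $|\log(\hat V/n)-\mathcal L|\le\delta$. ∎

## B. Proof of Prop. 5.1

*Proof of Lemma 5.5.* Let $x_0,\dots,x_d$ be the extremal points of the Chebyshev polynomial $T_d$, rescaled to $I$. Lagrange interpolation gives numbers $c_i$ of alternating sign such that $f(x_*)=\sum_ic_if(x_i)$ whenever $\deg f\le d$.

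Taking $f=1$ gives $\sum_ic_i=1$. Taking the rescaled $T_d$ gives
$$
\sum_i|c_i|=T_d(1+2s/|I|)\le\cosh\big(2d\sqrt{s/|I|}\big).
$$
The measures $\sum_i(c_i)_+\delta_{x_i}$ and $\delta_{x_*}+\sum_i(-c_i)_+\delta_{x_i}$ have equal moments up to order $d$. Their common mass is $(1+\sum_i|c_i|)/2\le\cosh^2(d\sqrt{s/|I|})$. Normalizing them gives $\nu$ and $\nu'$. ∎

*Proof of Lemma 5.6.*

**Step 1: matching $d_0$ moments.** Apply Lemma 5.5 with $I=[\lambda_*-K\Delta,\lambda_*]$, $x_*=\lambda_*+\Delta$ and degree $d_0\le5\log m$. We obtain $\nu_0$ on $I$ and $\nu_1$ on $I\cup\{x_*\}$ with
$$
\nu_1(\{x_*\})\ge e^{-2d_0/\sqrt K}\ge m^{-2\eta}.
$$
Put
$$
x_c=\max\{\lambda_*,d/30\},\qquad R=\sqrt{d\,x_c/30},\qquad J=[x_c-R,x_c+R]\subseteq[0,\infty).
$$
Both measures are supported in $J$. Indeed, if $\lambda_*\ge d/30$, then (2) gives $K\Delta\le R$. Otherwise $J=[0,d/15]$, which contains $[0,2\lambda_*]$.

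**Step 2: matching $d$ moments.** Let $w(x)=1+|x-\lambda_*|/\Delta$. We claim that some signed measure $\tau$ on $J$ has the same moments as $\nu_1-\nu_0$ up to order $d$ and satisfies
$$
\int w\,d|\tau|\le m^{-2}. \tag{6}
$$
If $d=d_0$, take $\tau=0$. Now let $d>d_0$. By the Hahn–Banach and Riesz theorems, it suffices to prove
$$
\Big|\int f\,d(\nu_1-\nu_0)\Big|\le m^{-2}
$$
for every real polynomial $f$ of degree at most $d$ with $|f|\le w$ on $J$.

Parametrize $J$ by $x(t)=x_c-R\cos(\varphi+t)$, where $\varphi\in(0,\pi/2]$ is chosen so that $x(0)=\lambda_*$. Put $\ell=x'(0)/d$.

If $\lambda_*\ge d/30$, then $x'(0)=R$. Otherwise $x'(0)^2=\lambda_*(d/15-\lambda_*)$ and $R=d/30$. In both cases,
$$
d\lambda_*/30\le x'(0)^2\le d\lambda_*/15.
$$
Using (2), $d\ge4$ and $d\lambda_*\ge1$, we get
$$
8K\le\ell/\Delta\le12K,\qquad R\le\ell d^2/4. \tag{7}
$$

The function $G(t)=f(x(t))$ is a trigonometric polynomial of degree at most $d$. For real $t$, (7) gives
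$$
|G(t)|\le1+\frac{\ell d|t|+Rt^2/2}\Delta\le24K(1+d^2t^2).
$$
The function $G(t)e^{\mathrm itd}/(td+\mathrm i)^2$ is analytic in the upper half-plane and tends to zero at infinity there. By the maximum principle, it is bounded by $24K$. Conjugate symmetry handles the lower half-plane. It follows that $|G(t)|\le96eK\le264K$ for all complex $|t|\le1/d$.

On the circle $|t|=1/d$ we have $|x'(0)t|=\ell$ and
$$
|x(t)-\lambda_*-x'(0)t|\le R|t|^2\le\ell/4.
$$
By Rouché's theorem, the image of the disc $|t|\le1/d$ contains the disc of radius $\ell/2$ about $\lambda_*$. So $|f|\le264K$ on the latter disc.

The measures $\nu_0,\nu_1$ are supported within $K\Delta\le\ell/8$ of $\lambda_*$. There, by Cauchy's estimates, $f$ differs from its Taylor polynomial of degree $d_0$ by at most
$$
264K\sum_{i>d_0}4^{-i}=88K\,4^{-d_0}.
$$
The Taylor polynomial integrates to zero against $\nu_1-\nu_0$. Since $K\le25\log^2m$ and $m$ is large,
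$$
\Big|\int f\,d(\nu_1-\nu_0)\Big|\le176K\,m^{-5}\le m^{-2}.
$$
This proves the claim.

**Step 3: the measures.** The positive and negative parts $\tau_+,\tau_-$ of $\tau$ have the same mass $\rho\le m^{-2}$. Set
$$
\mu_0=\frac{\nu_0+\tau_+}{1+\rho},\qquad\mu_1=\frac{\nu_1+\tau_-}{1+\rho}.
$$
These probability measures have equal moments up to order $d$.

Properties 2 and 3 follow from Step 1 and (6). The mean satisfies $|\bar\lambda-\lambda_*|\le(K+1)\Delta\le\lambda_*/2$. The support bound is immediate when $\tau=0$. Otherwise it follows from $2R\le6Kd^2\Delta$, which holds by (7).

For property 1, write $\mathrm{poi}(x,N)$ for the Poisson mass function. We use the identity
$$
\sum_N\frac{\mathrm{poi}(x,N)\,\mathrm{poi}(x',N)}{\mathrm{poi}(x_c,N)}=e^{(x-x_c)(x'-x_c)/x_c}.
$$
By Cauchy–Schwarz and the matching moments,
$$
\|P_1-P_0\|_1^2\le\sum_{i>d}\frac{\big(\int(x-x_c)^i\,d(\mu_1-\mu_0)\big)^2}{i!\,x_c^i}\le4\sum_{i>d}\frac{(d/30)^i}{i!}\le4\sum_{i>d}\Big(\frac e{30}\Big)^i\le4e^{-2d}.\qquad∎
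$$

*Proof of Lemma 5.7.* Apply Lemma 5.5 with $I=[z_*,1]$, $x_*=0$ and degree $q$. We obtain $\pi_1$ on $[z_*,1]$ and $\pi_0$ on $[0,1]$ with equal moments up to order $q$ and
$$
\pi_0(\{0\})\ge\cosh^{-2}(1/2)\ge3/4.
$$
Under $\Pi_i$, draw $z\sim\pi_i$ and then draw $\lambda_1,\dots,\lambda_m$ independently from $(1-z)\mu_0+z\mu_1$. Property 1 follows from Lemma 5.6.

Given $z$, the count vector has law $(P_0+z(P_1-P_0))^{\otimes m}$. This is a polynomial in $z$. Its coefficient of $z^i$ has $\ell_1$ norm at most
$$
\binom mi(2e^{-d})^i\le e^{-di/2},
$$
because $2m\le e^{d/2}$. The terms with $i\le q$ cancel between $\pi_0$ and $\pi_1$. So the $\ell_1$ distance is at most
$$
\sum_{i>q}e^{-di/2}\le e^{-dq/2}\le\frac1{100k}.
$$

By Lemma 5.6(3), $\mathbb E[W\mid z=0]\le\Delta/m$, and $\mathbb E[W\mid z]\le\Delta+\Delta/m$ for every $z$. Hence $\mathbb E_{\Pi_0}W\le(1/4+1/m)\Delta\le0.3\Delta$.

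For $z\ge z_*$, Lemma 5.6(2) shows that each coordinate equals $\lambda_*+\Delta$ with probability at least $3/m$. Hence $\mathbb E_{\Pi_1}W\ge(1-e^{-3})\Delta\ge0.95\Delta$. ∎

*Proof of Prop. 5.1.*

**Bounded $m$.** We use the lower bound of Canonne et al. (2022, Theorem 1.1), whose hard reference distribution is the uniform distribution $U$ on $[k]$. For $0\le\epsilon_1<\epsilon_2\le1$, distinguishing $\|D-U\|_1\le\epsilon_1$ from $\|D-U\|_1\ge\epsilon_2$ with probability $4/5$ requires
$$
\Omega\Big(\frac{\sqrt k}{\epsilon_2^2}+\frac k{\log k}\Big(\frac{\epsilon_1}{\epsilon_2^2}\Big)^2\Big)
$$
samples from $D$.

Give one secret probability $\alpha$ and population $D$. Give another secret probability $1-\alpha$ and population $U$. By Example 3.3, an estimate of $\mathcal L$ within $\delta$ solves the testing problem with $\epsilon_1=\delta$ and $\epsilon_2=10\delta$.

By Markov's inequality, simulating $S$ pairs takes at most $10\alpha S$ samples from $D$ with probability at least $0.9$. Hence $S\gtrsim k/(\alpha\delta^2\log k)$. This proves the proposition for $m$ below any absolute constant.

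**Setup for large $m$.** We may assume $\eta\ge1/\log m$, since the claim at $\eta=1/\log m$ implies it for smaller $\eta$. Renaming $m-1$ as $m$ affects only constants, so we use secrets $0,1,\dots,m$.

Each secret $j\ge1$ has probability $\alpha$. Secret 0 has the remaining probability, which is at least $\alpha$, and $D_0$ is known. Put $\epsilon=20\delta$, so that $K\epsilon\le1/44$. Below, $o(\cdot)$ refers to $m\to\infty$, uniformly in the other parameters.

Suppose we have $n\ge2\log m$ samples from each of $D_1,\dots,D_m$, and that $S\le n/(6\alpha)$. We can then simulate $S$ pairs, except with probability
$$
m(e\alpha S/n)^n\le m2^{-n}=o(1).
$$
It therefore suffices to find, for $n$ of the required order, two priors with the following properties:

- Their leakages lie in fixed ranges more than $2\delta$ apart, with probability $1-o(1)$.
- The laws of these $mn$ samples are within total variation distance $0.01+o(1)$.

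An estimator using $S\le n/(6\alpha)$ pairs would then identify the prior with error $0.1+o(1)$ under each, which is impossible.

**The case $m>k^4$.** Let $B=\lfloor k/2\rfloor$. Under the first prior, all populations are uniform on $[2B]$, so $\mathcal L=0$.

For the second prior, form $B$ disjoint groups of $g=\lfloor m/B\rfloor$ populations from $1,\dots,m$. In group $b$, choose one population uniformly at random. Change its masses at $2b-1$ and $2b$ to $(1\pm\epsilon)/(2B)$. Now $\mathcal L=\log(1+\epsilon/2)>2\delta$.

Take $n=\lfloor B\log m/(4\epsilon^2)\rfloor$. Since $B/g\le m^{-1/2}$, the $\chi^2$ divergence between the two sample laws satisfies
$$
1+\chi^2=\Big(1+\frac{(1+\epsilon^2/B)^n-1}g\Big)^B\le\exp(m^{-1/4})=1+o(1).
$$
Thus $S\gtrsim k\log m/(\alpha\delta^2)$.

**The case $m\le k^4$.** Let $k'=k-1$. Under prior $i$, draw the columns $(\lambda_{jy})_{1\le j\le m}$ for $y\le k'$ independently from $\Pi_i$. Complete the array by
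$$
\lambda_{jk}=k'(2\lambda_*-\bar\lambda)\quad(j\ge1),\qquad\lambda_{0y}=\lambda_*\quad(y\le k'),\qquad\lambda_{0k}=k'\lambda_* .
$$
Let $s_j=\sum_y\lambda_{jy}$ and $D_j(y)=\lambda_{jy}/s_j$. Each $s_j$ has mean $\bar s=2k'\lambda_*$. Let $W_y$ be the excess of column $y$, as in Lemma 5.7.

In this case $k\to\infty$ and $Kd^2\lesssim\log^4k$. We apply Hoeffding's inequality and a union bound over the $m\le k^4$ rows. With probability $1-o(1)$, all the $s_j$ and the sum $\sum_{y\le k'}W_y$ are within
$$
O\big(Kd^2\Delta\sqrt{k\log k}\big)=o(\epsilon\bar s)
$$
of their means. On this event,
$$
e^{\mathcal L}=(1+o(\epsilon))\Big(v+\frac1{\bar s}\sum_{y\le k'}W_y\Big)=v+\frac\epsilon2\cdot\frac{\mathbb E_{\Pi_i}W}\Delta+o(\epsilon).
$$
Here $v=\frac12+\max\{\frac12,\lambda_{1k}/\bar s\}$ lies in $[1,5/4]$ and is the same under both priors.

By Lemma 5.7(3), $e^{\mathcal L}\le v+0.16\epsilon$ under prior 0, and $e^{\mathcal L}\ge v+0.46\epsilon$ under prior 1. The leakages are therefore at least $\epsilon/5=4\delta$ apart.

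Now draw $N_{jy}\sim\mathrm{Poi}(\lambda_{jy})$ independently given the array. By Lemma 5.7(2), the two laws of the whole count array are within total variation distance $0.01$.

Row $j$, listed in random order, is a sample of size $\mathrm{Poi}(s_j)$ from $D_j$. Take $n=\lfloor k'\lambda_*\rfloor\le\bar s/2$. Since $\lambda_*\ge1/d$, we have $n\gtrsim k/\log k$, which is much larger than $\log m$. So with probability $1-o(1)$, every row supplies at least $n$ samples. The laws of $n$ samples per population are thus within $0.01+o(1)$.

We conclude that $S>n/(6\alpha)\gtrsim k\lambda_*/\alpha$. Substituting (3) completes the proof. ∎
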